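# Clean Labels Poison Structured State Space Models From Typical Small Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow often leads an overparameterized structured state space model (SSM) to the low dimensional teacher that labeled its data. Slutzky, Alexander, Razin and Cohen proved that one more correctly labeled example can spoil this. Their theorem concerns one teacher, one training sequence, frozen input and output matrices, and a possibly thin set of initializations. It guarantees an error of order $1/(d\kappa)$, where $d$ is the student's dimension and $\kappa$ is the training length. In the same setting, we show that a nearly identical copy of the training example, with the same label, sends *every* small initialization to the *worst* solution that fits the data. Its error is $d^{1-1/(\kappa-1)}+1$. When all parameters are learned, such a copy can cause arbitrarily large error. Finally, we treat arbitrary non-degenerate teachers and training sets, with the state transition matrix learned sufficiently slowly. Here $\kappa-1$ cleanly labeled examples make the student match the teacher exactly up to the training length and forget almost everything beyond it.

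## 1 Introduction

A sequence model trained on short inputs is often deployed on long ones. If the model is overparameterized, the data does not determine its behavior on long inputs. That behavior is selected by the *implicit bias* of the training algorithm.

For structured state space models (SSMs), the selection can be favorable. Cohen-Karlik et al. [3] showed that, under a balancedness condition, a student that fits whitened data from a low dimensional teacher agrees with the teacher on all lengths. Slutzky et al. [14] showed that the selection can also be fragile. Their main theorem fixes a particular teacher, freezes the student's input and output matrices, and trains on the single sequence $\mathbf e_1\in\mathbb R^\kappa$. For odd $\kappa\ge7$ and student dimension $d\ge8$, it gives an open set of small initializations from which the student generalizes. From the same initializations, adding the correctly labeled sequence $\mathbf e_{\kappa-1}$ forces an error of at least

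$$\min\{0.1,\ (9d)^{-1}(1-0.6^{1/(\kappa-1)})\}. \tag{1}$$

This is an instance of *clean-label poisoning* [13]. We know of no later strengthening of the theorem.

The bound (1) vanishes as the model grows. Moreover, as its authors note, the set of initializations may have low volume and the setting is narrow. The theorem thus leaves open whether poisoning is severe, whether it is typical, and whether it occurs for general data. We answer these questions with three results.

The first stays in the setting of [14]. For the very same data, we raise (1) to $d^{1-2/(\kappa-1)}-3$, which is optimal up to an additive constant. A different poison, arbitrarily close to the original example, works from all small initializations. It attains the largest error that any solution fitting the data can have (Theorem 1).

The second lets all parameters be learned from near zero. One nearly duplicate example then causes arbitrarily large error, for almost every positive direction of initialization (Theorem 2).

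The third allows any teacher and any training set, up to mild non-degeneracy, provided the state transition matrix has a sufficiently small relative learning rate. With high probability over the initialization, $\kappa-1$ explicit examples with label zero erase the student's memory beyond the training length, while the training loss still converges to zero (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

Vectors are boldface, except for the parameter vector $\theta$. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. A vector is *positive* if all its entries are. Throughout, $d>\kappa\ge2$ and $m:=\kappa-1$.

### 2.2 Structured State Space Models (SSMs)

An SSM $(A,B,C)$ of dimension $d$ reads $\mathbf x\in\mathbb R^k$ through the recursion $\mathbf s_t=A\mathbf s_{t-1}+Bx_t$, with $\mathbf s_0=\mathbf 0$, and outputs $C\mathbf s_k$. We take $A=\operatorname{diag}(\mathbf a)$, $B=\mathbf b$ and $C=\mathbf c^\top$, and write $\theta=(\mathbf a,\mathbf b,\mathbf c)$. The triple $(a_j,b_j,c_j)$ is the $j$th *mode*. The *impulse response* at lag $l$ is

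$$h_l(\theta):=CA^lB=\sum\nolimits_j b_jc_ja_j^l .$$

We identify $\mathbf x\in\mathbb R^\kappa$ with the polynomial $P_{\mathbf x}(z):=\sum_{l=0}^m x_{\kappa-l}z^l$. For instance, $\mathbf e_1$ is $z^m$ and $\mathbf e_{\kappa-1}$ is $z$. The output on $\mathbf x$ is $\sum_j b_jc_jP_{\mathbf x}(a_j)$.

### 2.3 Teacher-Student Setting

A teacher SSM with impulse response $(h_l^*)_{l\ge0}$ labels a training set $\mathcal S=((\mathbf x^{(i)},y^{(i)}))_{i=1}^n$ of length $\kappa$ sequences. Put $\mathbf y:=(y^{(i)})_i$ and $\boldsymbol\gamma(z):=(P_{\mathbf x^{(i)}}(z))_i$. The student's residual and training loss are

$$\mathbf r:=\mathbf y-\sum\nolimits_j b_jc_j\boldsymbol\gamma(a_j),\qquad \ell(\theta):=|\mathbf r|^2/n .$$

As in the extensions outlined in [14], let $\eta\ge0$ be the learning rate of $B$ and $C$ relative to that of $A$. With $V(z):=\frac2n\langle\mathbf r,\boldsymbol\gamma(z)\rangle$, gradient flow reads

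$$\dot a_j=b_jc_jV'(a_j),\qquad \dot b_j=\eta\,c_jV(a_j),\qquad \dot c_j=\eta\,b_jV(a_j). \tag{2}$$

Plain gradient flow is $\eta=1$, and $\eta=0$ freezes $B$ and $C$. Each $b_j^2-c_j^2$ is conserved. We say that gradient flow *interpolates* if it converges to a point $\hat\theta$ with $\ell(\hat\theta)=0$.

**Definition 1** ([14]). The *generalization error over length $k$* is $\operatorname{Err}_k(\theta):=\max_{0\le l<k}|h_l(\theta)-h_l^*|$.

## 3 Theoretical Analysis

### 3.1 Dynamical Characterization

We first describe what gradient flow learns when all parameters start near zero and all training sequences end in two zeros. The answer is governed by the *correlation*

$$\Psi(z):=\frac{\langle\mathbf y,\boldsymbol\gamma(z)\rangle}{|\mathbf y|\,|\boldsymbol\gamma(z)|},\qquad z>0 .$$

**Proposition 1.** *Let $\eta>0$, and assume:*

- *(a) $\boldsymbol\gamma(z)=z^q\tilde{\boldsymbol\gamma}(z)$, where $q\ge2$, $\tilde{\boldsymbol\gamma}$ is polynomial, and $\langle\mathbf y,\tilde{\boldsymbol\gamma}(0)\rangle>0$.*
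- *(b) $\boldsymbol\gamma$ has no positive zero. On the largest interval $J=(0,\bar z)$ where $\Psi>0$, the derivative $\Psi'$ has exactly one zero $\hat a$, and $\mathbf y=\hat w\,\boldsymbol\gamma(\hat a)$ for some $\hat w$.*

*Then for almost every positive $\mathbf u\in\mathbb R^{3d}$, gradient flow from $\alpha\mathbf u$ interpolates for all small $\alpha>0$, and $h_l(\hat\theta)\to\hat w\hat a^l$ for every $l$ as $\alpha\to0$.*

*Proof sketch (proof in Appendix B).* Near the origin the modes decouple, and one of them escapes while the others stay of size $O(\alpha)$. The escaping mode follows a planar flow, which is bounded and has one possible limit. Convergence to zero loss is stable under perturbation, so the remaining modes have a vanishing effect. ∎

#### 3.1.1 Interpretation

Under these conditions the student uses a single mode, which climbs the first hill of $\Psi$. The student generalizes if the teacher sits on that hill. If a poison creates an earlier hill of the same height, the student stops there instead.

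### 3.2 Clean-Label Poisoning

We begin with a class of training sets, of any size, that generalize in the absence of poison. Call $\mathcal S$ *uncorrelated* if $\sum_i\mathbf x^{(i)}\mathbf x^{(i)\top}$ is diagonal, its last two diagonal entries are zero, and at least two others are positive.

**Proposition 2.** *Let $\eta>0$, let $\mathcal S$ be uncorrelated, and let $h_l^*=w^*(a^*)^l$ with $a^*,w^*>0$. For almost every positive $\mathbf u$, gradient flow from $\alpha\mathbf u$ interpolates for all small $\alpha$, and $\operatorname{Err}_k(\hat\theta)\to0$ for every $k$ as $\alpha\to0$.*

*Proof sketch (proof in Appendix C).* The correlation has a single hill, with its summit at $a^*$. ∎

Our first theorem concerns the setting of [14].

**Assumption 1.** The teacher is $A^*=\operatorname{diag}(1,0)$ and $B^*=C^{*\top}=(1,\sqrt{d-1})^\top$. The student has $\mathbf b=\mathbf c=\mathbf 1$ and $\eta=0$.

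**Theorem 1.** *Under Assumption 1, let $\kappa\ge5$ and let $\mathcal S$ consist of the example $(\mathbf e_1,1)$.*

*(i) Fix $\nu\in(0,1)$ and $k$. Suppose $\mathbf a(0)$ is positive and small enough, and its second largest entry is at most $\nu$ times its largest. Then gradient flow on $\mathcal S$ interpolates, and $\operatorname{Err}_k(\hat\theta)=O(|\mathbf a(0)|)$.*

*(ii) Let $\kappa$ be odd, and append the cleanly labeled example $(\mathbf e_{\kappa-1},1)$. There is a non-empty open cone of positive vectors with distinct entries such that, from every small enough initialization in it, gradient flow interpolates and*

$$\max\{0.3,\ d^{1-2/m}-3\}\le\operatorname{Err}_k(\hat\theta)\le d^{1-2/m}+1\qquad\text{for all }k\ge3 .$$

*(iii) For every $\epsilon>0$ there is a cleanly labeled example $(\mathbf x^\dagger,1)$ with $|\mathbf x^\dagger-\mathbf e_1|\le\epsilon$ and the following property. If it is appended to $\mathcal S$, then from **every** initialization in a neighborhood of the origin, gradient flow interpolates and*

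$$\operatorname{Err}_k(\hat\theta)\ge d^{1-1/m}+(-1)^m\qquad\text{for all }k\ge2 .$$

*For odd $\kappa$, no student that fits $\mathcal S$ has a larger error over any length.*

Items (i) and (ii), with $\nu$ close to one, contain [14, Theorem 1]. Item (iii) shows that for odd $\kappa$, one near-duplicate is as harmful as any attack that leaves the training loss at zero.

*Proof sketch (proof in Appendix D).* Item (i) follows by integrating the flow. In (ii), the trajectory passes a saddle, and we show that the ratios between gaps of entries grow by a bounded factor, however long the passage takes. Two initial clusters therefore survive it. In (iii), the poison pushes the origin along the line spanned by $\mathbf 1$ to an isolated zero of the loss, and all nearby trajectories reach the same point. ∎

Next we learn all three matrices. The following theorem includes plain gradient flow.

**Theorem 2.** *Let $\eta>0$ and $\kappa\ge5$. Let the teacher be $A^*=1$, $B^*=C^*=\sqrt{\eta/m}$, and let $\mathcal S$ consist of $(\mathbf e_1,y)$, where $y=\eta/m$. For all $\epsilon,E>0$ there is a cleanly labeled example $(\mathbf x^\dagger,y)$ with $|\mathbf x^\dagger-\mathbf e_1|\le\epsilon$ such that, for every $k$, almost every positive $\mathbf u\in\mathbb R^{3d}$ and all small enough $\alpha$:*

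- *gradient flow on $\mathcal S$ from $\alpha\mathbf u$ interpolates, with $\operatorname{Err}_k(\hat\theta)\le\epsilon$; and*
- *after $(\mathbf x^\dagger,y)$ is appended, gradient flow from $\alpha\mathbf u$ interpolates, with $\operatorname{Err}_k(\hat\theta)\ge E$.*

*Proof sketch (proof in Appendix E).* A tiny perturbation of low degree dominates $z^m$ near zero. It creates a hill of $\Psi$ at a point $\hat a$ as small as we like. By Proposition 1 the student stops there, with a weight $\hat a^{-m}$ times the teacher's. ∎

We turn to general training sets. Here it is necessary to leave Assumption 1. Under that assumption, fitting $\mathbf e_{\kappa-2}$ and $\mathbf e_{\kappa-3}$ means $\sum_ja_j^2=\sum_ja_j^3=1$. This forces $\mathbf a$ to be a standard basis vector, so the student generalizes whatever else is added.

Call $\mathbf u=(\mathbf u^a,\mathbf u^b,\mathbf u^c)\in\mathbb R^{3d}$ *generic* if the entries of $\mathbf u^a$ are distinct and $|u^b_j|\ne|u^c_j|$ for all $j$. Generic vectors form an open set of full measure. Under any distribution with a density, Gaussian for example, compact sets of generic vectors therefore have probability arbitrarily close to one.

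**Theorem 3.** *Take any teacher with $h_m^*\neq0$ and any compact set $\mathcal U$ of generic vectors. There is $K\ge1$, depending only on $h_0^*,\dots,h_m^*$ and $\mathcal U$, for which the following holds. Let $\eta\ge K$ and $0<\alpha\le\eta^{-1/(\kappa+1)}$, and let $\mathcal S$ be any training set with a non-zero label. Append the $\kappa-1$ sequences*

$$\mathbf x^\dagger_l:=M\alpha^{-l}\Big(\mathbf e_{\kappa-l}-\frac{h_l^*}{h_m^*}\,\mathbf e_1\Big),\qquad l=0,\dots,\kappa-2, \tag{3}$$

*with their clean labels, which are zero. If $M$ is large enough, then for every $\mathbf u\in\mathcal U$, gradient flow from $\alpha\mathbf u$ interpolates, and*

$$h_l(\hat\theta)=h_l^*\ \text{ for all }l<\kappa,\qquad |h_l(\hat\theta)|\le K\eta^{-1/(\kappa+1)}\ \text{ for all }l\ge\kappa .$$

The poisoned student passes every test on sequences of length at most $\kappa$. At longer lags it is nearly the zero predictor. The constant $K$ depends on neither $\alpha$ nor $\mathcal S$. Thus a smaller initialization or a larger training set changes only the magnitudes of the poison.

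*Proof sketch (proof in Appendix F).* The poison pins $(h_0,\dots,h_m)$ to the line through zero and $(h_0^*,\dots,h_m^*)$. On this line, the student cannot begin by fitting the short lags with one mode. We show that near the origin the Jacobian is non-degenerate along the line. We also show that progress along the line is at least of order $\eta\rho^{\kappa+1}$, where $\rho$ is the distance traveled. The data is therefore fit by the time $\rho$ is of order $\eta^{-1/(\kappa+1)}$, when all entries of $A$ are still small. ∎

Since Proposition 2 holds for every $\eta>0$, the failure is caused by the poison and not by the learning rates alone.

**Corollary 1.** *Take a teacher as in Proposition 2, draw $\mathbf u$ from a density on positive vectors, and fix $\epsilon,\delta>0$ and $k>\kappa$. For all large $\eta$, every uncorrelated $\mathcal S$, all small $\alpha$ and all large $M$, the following holds with probability at least $1-\delta$. Gradient flow from $\alpha\mathbf u$ interpolates both without and with the examples (3). Without them $\operatorname{Err}_k(\hat\theta)<\epsilon$, and with them $\operatorname{Err}_k(\hat\theta)\ge\max_{\kappa\le l<k}h_l^*-\epsilon$.*

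*Proof.* Apply Theorem 3 to a set $\mathcal U$ of probability at least $1-\delta/2$. In Proposition 2, almost sure convergence implies convergence in probability. ∎

## 4 Limitations

Theorems 1 and 2 use one original example and a specific teacher. Theorem 3 removes these restrictions, but it needs a large ratio $\eta$ and poisons of large norm. Its attacker must know $\alpha$ and $h_0^*,\dots,h_m^*$, though not $\mathbf u$. Rescaling $B$ and $C$ by $\eta^{-1/2}$ turns it into a statement about plain gradient flow with the teacher's output divided by $\eta$. We have not proved it for plain gradient flow at an arbitrary teacher scale.

Our guarantees of generalization without poison assume positive initializations and teachers with one non-zero eigenvalue. The thresholds on $\alpha$, $\eta$ and $M$ are not explicit. All results concern gradient flow over standalone linear SSMs, and we report no experiments.

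## 5 Conclusion

Clean-label poisoning of SSMs does not require a special initialization, and its effect need not be small. In the setting where it was first established, a near-duplicate example steers every small initialization to the worst solution available. With learned input and output matrices and a slowly learned transition matrix, every non-degenerate teacher and training set can be attacked, and validation at the training length does not reveal the failure. It remains open whether this generality is attainable with poisons of bounded norm, or with equal learning rates at every teacher scale.

## Appendix A. Related Work

The closest work is [14]. From it we take the setting, the equation for $\dot a_j$, the insight that the last elements of a sequence control greedy learning, and the use of reference trajectories with tied entries. We do not need its linearization theorem.

The idea of letting a large poison dominate the dynamics appears in [14, Theorem 2]. That result allows more training sets under Assumption 1, and gives error at least $0.5-2/d$ at some finite time. The loss controlled in its proof is the one obtained after dividing all sequences by the norm of the poison. By the observation preceding Theorem 3, its conclusion cannot in general hold at zero loss.

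Emami et al. [4] found a bias towards short memory in infinitely wide linear recurrent networks. Theorem 3 produces short memory at finite width and small initialization, through the data. It is consistent with [3], whose balanced initializations $B=C^\top$ are not generic. More recently, Katzhendler et al. [8] gave a conditional max-margin characterization for SSM classifiers, and Kamber and Parhi [7] studied how large step sizes harm length generalization. Neither work concerns poisoning.

Outside SSMs, Blum et al. [2] study learnability under clean-label attacks. Holzmüller and Steinwart [6] show that a few added points can trap ReLU networks far from a global optimum, whereas our poisoned runs reach one.

Several of our tools are known. These are the stability of minima of analytic functions [1, 10], the escape of one component at a time from small initialization [5, 9], path length bounds from a non-degenerate Jacobian [12], and the use of Euler's identity to compare progress with parameter norm [11].

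## Appendix B. Proof of Proposition 1 (Dynamical Characterization)

For an open set $\mathcal O$ of parameters, let $\mathcal B(\mathcal O)$ be the set of initializations from which gradient flow interpolates with $\hat\theta\in\mathcal O$. By Lemma 5 in Appendix G, $\mathcal B(\mathcal O)$ is open.

### B.1 Escape From the Origin

**Lemma 1.** *Let $\eta>0$ and assume (a). For almost every positive $\mathbf u$ there are times $t_\alpha$ such that, on the trajectories from $\alpha\mathbf u$, the points $\theta(t_\alpha)$ stay bounded as $\alpha\to0$. Each of their accumulation points $\theta^\circ$ satisfies $\ell(\theta^\circ)<\ell(\mathbf 0)$ and has exactly one non-zero mode, of the form $(a,b,b)$ with $a,b>0$. If $\tilde{\boldsymbol\gamma}$ is constant, then $b^2=\eta a^2/q$.*

*Proof.* Let $g:=\frac2n\langle\mathbf y,\tilde{\boldsymbol\gamma}(0)\rangle>0$. Choose $r_0>0$ such that for $\theta\in[0,r_0]^{3d}$ and $z\in(0,r_0]$,

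$$\frac{V(z)}{gz^q},\ \frac{V'(z)}{qgz^{q-1}}\in[\tfrac12,2]. \tag{4}$$

In this cube all entries of a positive trajectory increase. For some constant $K$, the velocity of each entry lies between $\underline x^{q+1}/K$ and $K\overline x^{q+1}$, where $\underline x$ and $\overline x$ are the smallest and largest entries of its mode. Let $t_\alpha$ be the first time an entry equals $r_0$.

Write $\theta(t)=\alpha\tilde\theta(\alpha^qt)$. As $\alpha\to0$, the vector field of $\tilde\theta$ converges, uniformly on compact sets, to one in which each mode separately obeys

$$\dot a=qg\,bc\,a^{q-1},\qquad\dot b=\eta g\,c\,a^q,\qquad\dot c=\eta g\,b\,a^q .$$

A positive solution of this system blows up at a finite time $T$. All three entries then diverge, because $b^2-c^2$ and $b^2-\eta a^2/q$ are conserved. As a function of the initial mode, $T$ is measurable and homogeneous of degree $-q$. Each level set meets each ray once, and so has measure zero. Hence for almost every $\mathbf u$ a unique mode, say the first, blows up earliest. Until that time the entries of the other modes stay below some $H$.

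Fix $H'$ with $K^2H'^{-q}\le\frac12(2H)^{-q}$. By continuous dependence, for small $\alpha$ there is a time before $t_\alpha$ at which the entries of the first mode exceed $H'\alpha$ and all other entries are below $2H\alpha$. By the lower velocity bound, $t_\alpha$ follows within time $K/(q(H'\alpha)^q)$. By the upper velocity bound, the largest entry $\overline x$ of the other modes meanwhile satisfies

$$\overline x^{-q}\ge(2H\alpha)^{-q}-K^2(H'\alpha)^{-q}\ge\tfrac12(2H\alpha)^{-q}.$$

So the other modes are $O(\alpha)$ at time $t_\alpha$.

For the first mode, $b_1^2-c_1^2=O(\alpha^2)$. By (2) and (4),

$$\frac{d(b_1^2)}{d(a_1^2)}=\frac{\eta V(a_1)}{a_1V'(a_1)}\in\Big[\frac\eta{4q},\frac{4\eta}q\Big],$$

and this ratio equals $\eta/q$ if $\tilde{\boldsymbol\gamma}$ is constant. This gives the stated form of $\theta^\circ$. Finally, with $w=b^2$,

$$\ell(\mathbf 0)-\ell(\theta^\circ)=wV(a)+w^2|\boldsymbol\gamma(a)|^2/n>0 .\qquad∎$$

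### B.2 Dynamics of a Single Mode

**Lemma 2.** *Assume also (b). From any $\theta^\circ$ as in Lemma 1, gradient flow converges to a point whose only non-zero mode has $a=\hat a$ and $bc=\hat w$.*

*Proof.* Zero modes stay zero, and $b=c$ persists. With $w=b^2$ we have $\dot a=wV'(a)$ and $\dot w=2\eta wV(a)$. Put $N:=|\boldsymbol\gamma|$. Since the loss does not increase,

$$2w\langle\mathbf y,\boldsymbol\gamma(a)\rangle\ge n\big(\ell(\mathbf 0)-\ell(\theta^\circ)\big)>0,\qquad wN(a)\le2|\mathbf y| . \tag{5}$$

In particular, $a$ stays in $J$. We have $V(a)=\frac2n(|\mathbf y|N\Psi-wN^2)$ and $V'(a)=\frac2n(|\mathbf y|(N\Psi)'-wNN')$, with all functions evaluated at $a$. Hence

$$V'(a)=\frac{N'}{N}V(a)+\frac2n|\mathbf y|N\Psi' . \tag{6}$$

On an interval where $N'>0$, let $\Phi$ be a primitive of $2\eta N/N'$. By (6), $\frac d{dt}(\Phi(a)-w)$ has the sign of $\Psi'(a)$. Since $\Psi(\hat a)=1$ is maximal, this sign is positive for $a<\hat a$ and negative for $a>\hat a$.

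*The weight $w$ is bounded.* Choose $a_-\in(0,\hat a)$ with $N'>0$ on $(0,a_-]$. There $\Phi$ is bounded, because $N/N'\sim z/q$ as $z\to0$. While $a\ge a_-$, (5) bounds $w$. During any interval of time with $a<a_-$, the quantity $w-\Phi(a)$ decreases, so $w$ gains at most a constant.

*The location $a$ is bounded.* This is clear if $\bar z<\infty$. Otherwise choose $a_+>\hat a$ with $N'>0$ on $[a_+,\infty)$. There $\Phi(z)\to\infty$ as $z\to\infty$, because $N/N'$ grows linearly. While $a>a_+$, the quantity $\Phi(a)-w$ decreases. Since $w$ is bounded, so is $a$.

By Theorem 4 in Appendix G, the trajectory converges to a critical point. By (5), the limit has $w>0$ and $a\in J$, so $V(a)=V'(a)=0$. Then (6) gives $a=\hat a$, and $V(\hat a)=\frac2n(\hat w-w)N^2$ gives $w=\hat w$. ∎

To prove the proposition, fix $k$ and $\epsilon$, and let $\mathcal O$ be the set where $|h_l-\hat w\hat a^l|<\epsilon$ for all $l<k$. By Lemmas 1 and 2, every accumulation point of $\theta(t_\alpha)$ lies in the open set $\mathcal B(\mathcal O)$. So $\theta(t_\alpha)$, and hence $\alpha\mathbf u$, lies in $\mathcal B(\mathcal O)$ for all small $\alpha$. ∎

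## Appendix C. Proof of Proposition 2 (Generalization)

Let $\lambda_l:=\sum_i(x^{(i)}_{\kappa-l})^2$ and $\Gamma(x):=\sum_l\lambda_lx^l$. Since $\mathcal S$ is uncorrelated, $\langle\boldsymbol\gamma(z),\boldsymbol\gamma(z')\rangle=\Gamma(zz')$. Also $\mathbf y=w^*\boldsymbol\gamma(a^*)$. Thus (a) holds with $q=\min\{l:\lambda_l>0\}\ge2$, the curve $\boldsymbol\gamma$ has no positive zero, and $J=(0,\infty)$. With $\chi(x):=x\Gamma'(x)/\Gamma(x)$,

$$z\,(\log\Psi)'(z)=\chi(za^*)-\chi(z^2).$$

Now $x\chi'(x)$ is the variance of $l$ under weights proportional to $\lambda_lx^l$. It is positive, because at least two weights are. So $\chi$ is strictly increasing, and $\Psi'$ vanishes only at $a^*$. Proposition 1 applies with $(\hat a,\hat w)=(a^*,w^*)$. ∎

## Appendix D. Proof of Theorem 1 (Frozen Input and Output Matrices)

Here $h_l=\sum_ja_j^l$ and $h_0=h_0^*=d$, while $h_l^*=1$ for $l\ge1$.

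### D.1 Training Without Poison

This computation follows [14]. Let $a_1(0)$ be the largest entry and $r:=1-h_m$. Then

$$\dot a_j=2mr\,a_j^{m-1},\qquad\dot r=-2m^2r\sum\nolimits_ja_j^{2m-2}.$$

So $r$ stays positive, the entries increase and stay below one, and $r\to0$ exponentially. The differences $a_j^{2-m}-a_1^{2-m}$ are conserved. For $j\ge2$ this gives

$$a_j(t)^{2-m}\ge a_j(0)^{2-m}-a_1(0)^{2-m}\ge(1-\nu^{m-2})\,a_j(0)^{2-m}.$$

Hence $\hat a_j=O(|\mathbf a(0)|)$ for $j\ge2$, and $\hat a_1^m=1-O(|\mathbf a(0)|^m)$. This proves (i).

### D.2 The Poison $\mathbf e_{\kappa-1}$

Now $m\ge4$ is even and $d\ge6$. With $r_1:=1-h_m$ and $r_2:=1-h_1$, the flow is $\dot a_j=mr_1a_j^{m-1}+r_2$. Therefore

$$\tfrac d{dt}(a_i-a_j)=mr_1D(a_i,a_j)(a_i-a_j),\qquad D(x,x'):=\sum\nolimits_{l=0}^{m-2}x^lx'^{\,m-2-l}\ge0 . \tag{7}$$

Order and ties among entries are preserved, so we take $a_1\ge\dots\ge a_d$. Put $p:=\lceil d/2\rceil$ and

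$$\Delta:=a_1-a_d,\qquad\omega:=(a_1-a_p)+(a_{p+1}-a_d).$$

*Step 1: every trajectory with $\Delta>0$ interpolates.* The loss is coercive, so by Theorem 4 the trajectory converges to a critical point. Suppose its loss is positive. Then $r_1\ne0$ and, as observed in [14], all entries equal some $z$. If $r_1<0$, then $|z|>d^{-1/m}$. In that case $mr_1z^{m-1}$ and $r_2=1-dz$ both have the sign of $-z$, which is impossible at a critical point. So $r_1>0$. By (7), $\Delta$ is then eventually non-decreasing and cannot tend to zero, a contradiction.

*Step 2: two clusters give large error.* Consider a zero of the loss with $\omega=0$. It has $p$ entries equal to $x$ and $d-p$ entries equal to $x'\le x$. Since $h_1=h_m=1$, we have $x'<x$ and $0<x<1$. Also

$$(d-p)(x+x')=1-(2p-d)x>0 .$$

So $|x'|<x$, and $h_m=1$ gives $x>d^{-1/m}$. By Cauchy–Schwarz,

$$h_2\ge\frac{(px-(d-p)x')^2}d=\frac{(2px-1)^2}d>\big(d^{1/2-1/m}-d^{-1/2}\big)^2=:E_0 .$$

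Expanding the square gives $E_0-1\ge d^{1-2/m}-3$. Moreover, $E_0$ increases in $d$ and $m$, and exceeds $1.3$ at $(d,m)=(6,4)$. Let $\mathcal O:=\{h_2>E_0\}$. By Step 1, every ordered point with $\omega=0<\Delta$ lies in $\mathcal B(\mathcal O)$.

*Step 3: clusters survive the saddle.* On the line $\mathbf a=z\mathbf 1$ the flow is

$$\dot z=f(z):=m(1-dz^m)z^{m-1}+1-dz .$$

We have $f>0$ on $[0,1/d]$ and $f(d^{-1/m})<0$. Set $z_-:=1/(2d)$, and choose $z_+\in(1/d,d^{-1/m})$ with $f(z_+)<0$. Let $\bar a$ be the mean entry, and define

$$\mathcal Z:=\{z_-\le\bar a\le z_+,\ \Delta\le\Delta_0\}.$$

For small $\Delta_0>0$, all entries and $r_1$ are bounded below on $\mathcal Z$ by a positive constant. Also $\dot{\bar a}>0$ where $\bar a=z_-$, and $\dot{\bar a}<0$ where $\bar a=z_+$. So $\mathcal Z$ can be left only through $\Delta=\Delta_0$.

The trajectory from the origin reaches $\mathbf 1/d$ at a finite time. At that time, the trajectory from any small initialization with distinct entries lies in $\mathcal Z$ and has $\Delta<\Delta_0$. By (7), its gaps have so far changed by factors bounded above and below, uniformly in the initialization. From then on $\Delta$ grows exponentially until it equals $\Delta_0$. In $\mathcal Z$, for a constant $K$,

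$$D(a_i,a_j)\le(a_1/a_d)^{m-2}D(a_1,a_d)\le(1+K\Delta)D(a_1,a_d).$$

So (7) gives $\frac d{dt}\log\frac{a_i-a_j}\Delta\le K\dot\Delta$ for $i<j$. Hence, when $\Delta$ reaches $\Delta_0$,

$$\omega\le K'\,\omega(0)/\Delta(0),$$

with $K'$ independent of the initialization.

The ordered points of $\mathcal Z$ with $\Delta=\Delta_0$ form a compact set, and those with $\omega=0$ lie in the open set $\mathcal B(\mathcal O)$. So do those with $\omega\le\omega_0$, for some $\omega_0>0$. The cone

$$\{a_1>\dots>a_d>0,\ K'\omega<\omega_0\Delta\}$$

therefore satisfies the lower bound in (ii).

For the upper bound, $h_m=1$ gives $|a_j|\le1$. By Hölder's inequality, $|h_l|\le h_2\le d^{1-2/m}$ for $l\ge2$. Lags $0$ and $1$ have no error.

### D.3 A Near-Duplicate Poison

Let $s:=-d^{-1/m}$ if $m$ is even, and $s:=d^{-1/m}$ if $m$ is odd. Thus $ds^m=1$. For small $\lambda>0$, define $\mathbf x^\dagger$ by

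$$P_{\mathbf x^\dagger}(z)=z^m+\lambda Q(z),\qquad Q(z):=z(z-s)(z-1).$$

Since $Q(0)=Q(1)=0$, its label is $1$. Also $\mathbf x^\dagger\to\mathbf e_1$ as $\lambda\to0$.

*The origin flows to $s\mathbf 1$.* Let $I$ be the closed segment between $0$ and $s$. The function $R(z):=dQ(z)/(1-dz^m)$ extends continuously to $I$. On the line $\mathbf a=z\mathbf 1$,

$$\dot z=(1-dz^m)\Big[mz^{m-1}+\big(1-\lambda R(z)\big)\big(mz^{m-1}+\lambda Q'(z)\big)\Big].$$

On $I\setminus\{0\}$, the power $z^{m-1}$ has the sign of $s$. Near zero so does $Q'$, since $Q'(0)=s$. For small $\lambda$, it follows that throughout $I$ the sum $mz^{m-1}+\lambda Q'$ has the sign of $s$, and $1-\lambda R>0$. So $z$ moves monotonically from $0$ to $s$. Both residuals vanish at $s\mathbf 1$.

*This zero of the loss is isolated.* Let

$$T(z):=Q(z)-\frac{Q'(s)}{ms^{m-1}}(z^m-s^m).$$

At any zero of the loss, $\sum_ja_j^m=ds^m$ and $\sum_jQ(a_j)=0$, so $\sum_jT(a_j)=0$. We have $T(s)=T'(s)=0$, and

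$$T''(s)=(4s-2)-(m-1)(s-1)=(m-3)-(m-5)s>0,$$

because $m\ge4$ and $|s|<1$. So $T>0$ on a punctured neighborhood of $s$. Hence $s\mathbf 1$ is the only zero of the loss in some open set $\mathcal O$.

By Lemma 5, $\mathcal B(\mathcal O)$ is a neighborhood of the origin. From all of it, the flow converges exactly to $s\mathbf 1$. The error at lag one is $|ds-1|=d^{1-1/m}+(-1)^m$.

Finally, if $m$ is even and $h_m=1$, then $|h_l|\le\sum_j|a_j|\le d^{1-1/m}$ for all $l\ge1$. So no student that fits $\mathcal S$ has error above $d^{1-1/m}+1$. ∎

## Appendix E. Proof of Theorem 2 (Unbounded Error)

*Without poison.* Lemma 1 applies with $\boldsymbol\gamma(z)=z^m$. Every accumulation point has $w=b^2=\eta a^2/m$, and the flow conserves this relation. Along it, $\dot a=2mwa^{m-1}y(1-a^{m+2})$. So $(a,w)\to(1,\eta/m)$, which is the teacher. We conclude as at the end of Appendix B.

*With poison.* Put $\lambda:=\epsilon/3$. For a small $\hat a\in(0,\frac12)$, define

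$$P_{\mathbf x^\dagger}(z):=z^m+\lambda z^2(z-\hat a)(z-1).$$

Then $|\mathbf x^\dagger-\mathbf e_1|\le\epsilon$, the label is $y$, and condition (a) holds with $q=2$. For $z>0$ write $\boldsymbol\gamma(z)=z^m(1,f(z))$, where

$$f(z)=1+\lambda(z-\hat a)(z-1)z^{2-m}.$$

Since $\mathbf y=y(1,1)$,

$$\Psi=\frac{1+f}{\sqrt{2(1+f^2)}},\qquad\Psi'=\frac{(1-f)f'}{\sqrt2\,(1+f^2)^{3/2}} .$$

We compute

$$f'(z)=\lambda z^{1-m}\big[(4-m)z^2+(m-3)(1+\hat a)z-(m-2)\hat a\big].$$

The bracket has degree at most two, is negative at $0$, and equals $1-\hat a>0$ at $1$. So it has exactly one root $z_1$ in $(0,1)$. Thus $f'<0$ on $(0,z_1)$, and $z_1$ minimizes $f$ on $(0,1)$.

Since $m\ge4$, the value $f(2\hat a)=1-\lambda\hat a(1-2\hat a)(2\hat a)^{2-m}$ is below $-1$ for small $\hat a$. Then $f(z_1)<-1$, so $\bar z<z_1$. Also $f\ge1$ on $(0,\hat a]$, so $\hat a\in J$. Hence the only zero of $\Psi'$ in $J$ is $\hat a$, and (b) holds with $\hat w=y\hat a^{-m}$.

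By Proposition 1, the error at lag zero tends to $y(\hat a^{-m}-1)$ as $\alpha\to0$. Choose $\hat a$ so that this exceeds $E$. ∎

## Appendix F. Proof of Theorem 3 (Arbitrary Teachers and Training Sets)

Section F.2 bounds the Jacobian from below in two regions. Section F.3 shows that, in these regions, the poison holds the student near a line. Sections F.4 and F.5 follow the trajectory to its limit.

### F.1 Setting and Additional Notation

The constants $\delta,\sigma,\rho_0,K_0,K_1,\dots$ depend only on $h_0^*,\dots,h_m^*$ and $\mathcal U$. We take $\eta\ge1$ large in terms of these constants. Note that $\alpha^{m+2}\le1/\eta$.

Equation (2) is gradient flow for the norm

$$\|\theta\|^2:=|\mathbf a|^2+(|\mathbf b|^2+|\mathbf c|^2)/\eta,$$

and $\nabla$ denotes the gradient for this norm. Write $\mathbf h:=(h_0,\dots,h_m)$, and likewise $\mathbf h^*$. For $\mathbf w\in\mathbb R^\kappa$ and $W(z):=\sum_{l=0}^mw_lz^l$, put $G(\theta,\mathbf w):=\|\nabla\langle\mathbf w,\mathbf h(\theta)\rangle\|$. Keeping only the derivatives in $\mathbf b$ and $\mathbf c$,

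$$G(\theta,\mathbf w)^2\ge\eta\sum\nolimits_j(b_j^2+c_j^2)W(a_j)^2. \tag{8}$$

Decompose $\mathbf h=\zeta\mathbf h^*+\boldsymbol\xi$, where $\zeta:=h_m/h_m^*$. The student's output on $\mathbf x_l^\dagger$ is $M\alpha^{-l}\xi_l$. Multiplying the loss by a constant only changes the speed of the flow. We may therefore take the poisoned loss to be

$$\ell=\ell_0+\Lambda F,\qquad\ell_0:=\frac{|\mathbf r|^2}{|\mathbf y|^2},\qquad F:=\sum_{l<m}\alpha^{-2l}\xi_l^2\ge|\boldsymbol\xi|^2,\qquad\Lambda:=\frac{M^2}{|\mathbf y|^2},$$

where $\mathbf r$ and $\mathbf y$ refer to $\mathcal S$. Then $\ell=|\mathbf h-\mathbf h^*|_\Lambda^2$ for an inner product norm $|\cdot|_\Lambda$ with $|\mathbf h^*|_\Lambda=1$.

Let $\mathbf v:=-\partial\ell/\partial\mathbf h$. Let $s$ be the $\|\cdot\|$-length of the path traveled, and measure progress by $\tau:=1-\sqrt\ell$. The speed of the flow is $G(\theta,\mathbf v)$, and

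$$\frac{d\tau}{ds}=\frac{G(\theta,\mathbf v)}{2\sqrt\ell}. \tag{9}$$

In this appendix, $o(\cdot)$ and $O(\cdot)$ refer to $\Lambda\to\infty$ with $\eta,\alpha,\mathcal S$ fixed. They are uniform over $\mathbf u\in\mathcal U$ and $\|\theta\|\le1$.

### F.2 Two Jacobian Bounds

**Lemma 3.** *There are $\delta,\sigma>0$ such that, on the trajectory from $\alpha\mathbf u$ and as long as $s\le\delta\alpha$, every $\mathbf w$ satisfies*

$$G(\theta,\mathbf w)\ge\sigma\sqrt\eta\,\alpha\Big(\sum\nolimits_l\alpha^{2l}w_l^2\Big)^{1/2}\ge\sigma\sqrt\eta\,\alpha^{m+1}|\mathbf w| .$$

*Proof.* By conservation, $b_j^2+c_j^2\ge\alpha^2|(u_j^b)^2-(u_j^c)^2|$. Let $\delta$ be a quarter of the smallest gap between entries of $\mathbf u^a$ over $\mathbf u\in\mathcal U$. Then $\mathbf a/\alpha$ stays in a compact set of vectors with distinct entries. On this set, the $d\times\kappa$ Vandermonde matrix has smallest singular value bounded away from zero. Apply this to $W(a_j)=\sum_l(a_j/\alpha)^l\alpha^lw_l$ in (8). ∎

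The next lemma needs no separation between the $a_j$. Proximity to the line through $\mathbf h^*$ takes its place.

**Lemma 4.** *There are $K_0\ge1$ and $\rho_0\in(0,1/K_0]$ with the following property. If $\|\theta\|\le\rho\le\rho_0$, $\zeta>0$ and $|\boldsymbol\xi|\le\zeta$, then every $\mathbf w$ satisfies*

$$\zeta|\mathbf w|\le K_0\rho\,G(\theta,\mathbf w), \tag{10}$$

$$(m+2)\langle\mathbf w,\mathbf h\rangle\le\rho(1+K_0\rho)\,G(\theta,\mathbf w). \tag{11}$$

*Proof.* Let $\mathbf w\ne\mathbf 0$ and $G:=G(\theta,\mathbf w)$. Factor $W=W_{\rm in}W_{\rm out}$ over $\mathbb C$. Here $W_{\rm in}$ is monic of degree $p$ and holds the roots of modulus at most $2\rho$, while $W_{\rm out}(z)=\beta\prod_i(1-z/z_i)$ with $|z_i|>2\rho$. On the disc $|z|\le\rho$,

$$|W_{\rm out}(z)|\ge2^{-m}|\beta|,\qquad|W(z)|\le3^m\rho^p|\beta| .$$

Cauchy's estimate gives $|w_l|\le3^m|\beta|\rho^{p-l}$.

Consider $\widetilde W(z):=z^{m-p}W_{\rm in}(z)$. It is monic of degree $m$, and the absolute values of its other coefficients sum to at most $(1+2\rho)^m-1$. We have $|h_m|=\zeta|h_m^*|$ and $|h_l|\le\zeta(|\mathbf h^*|+1)$. So if $\rho_0$ is small enough,

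$$\Big|\sum\nolimits_jb_jc_j\widetilde W(a_j)\Big|\ge\tfrac12\zeta|h_m^*| .$$

On the other hand, $|\widetilde W(a_j)|\le2^m\rho^{m-p}|W(a_j)|/|\beta|$. By Cauchy–Schwarz and (8), $\sum_j|b_jc_jW(a_j)|\le\rho G$. Together these give $\zeta|\beta|\le2^{m+1}\rho^{m-p+1}G/|h_m^*|$. Hence

$$\zeta|w_l|\le\frac{2\cdot6^m}{|h_m^*|}\,\rho^{m-l+1}G\qquad(0\le l\le m). \tag{12}$$

This implies (10).

Since $h_l$ is homogeneous of degree $l+2$, Euler's identity gives $\sum_l(l+2)w_lh_l\le\|\theta\|G\le\rho G$. The left side of (11) exceeds this sum by $\sum_{l<m}(m-l)w_lh_l$. By (12), that difference is at most a constant times $\rho^2G$. This proves (11). Finally, shrink $\rho_0$ so that $K_0\rho_0\le1$. ∎

### F.3 The Poison Enforces a Constraint

Any vector $\zeta'\mathbf h^*+\boldsymbol\xi'$ with $\xi'_m=0$ and unit $|\cdot|_\Lambda$-norm has $|\boldsymbol\xi'|\le\Lambda^{-1/2}$. The part of the norm coming from $\mathcal S$ then gives $|\zeta'|\le1+o(1)$. So $|\cdot|\le2|\mathbf h^*|\,|\cdot|_\Lambda$ for large $\Lambda$. Since $\langle\mathbf v,\mathbf h^*-\mathbf h\rangle=2\ell$, we obtain

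$$|\mathbf v|\ge\sqrt\ell/|\mathbf h^*| . \tag{13}$$

Call a time *regular* if $\|\theta\|\le\rho_0$ and at least one of the following holds:

- $s\le\delta\alpha$; or
- $\zeta\ge\alpha^{m+2}/2$ and $|\boldsymbol\xi|\le\zeta$.

By Lemmas 3 and 4, at regular times $G(\theta,\mathbf w)\ge\mu|\mathbf w|$ for all $\mathbf w$, with $\mu>0$ independent of $\Lambda$ and $\mathbf u$. For $l<m$ we have $\partial F/\partial h_l=2\alpha^{-2l}\xi_l$. Thus $\|\nabla F\|\ge2\mu\sqrt F$ at regular times.

Put $L:=\max_{\|\theta\|\le1}\|\nabla\ell_0\|$ and $\varepsilon:=L/(\mu\Lambda)$. At a regular time with $\sqrt F\ge\varepsilon$, we have $\Lambda\|\nabla F\|\ge2L$. The speed is then at least $L$ and at most $\Lambda\|\nabla F\|+L$, so

$$-\dot F\ge\|\nabla F\|\big(\Lambda\|\nabla F\|-L\big)\ge\tfrac13\|\nabla F\|\,\|\dot\theta\|>0 . \tag{14}$$

Hence, once $\sqrt F\le\varepsilon$, this inequality persists through any interval of regular times.

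Whenever $\sqrt F\le\varepsilon$, we have $|\boldsymbol\xi|_\Lambda^2=O(|\boldsymbol\xi|^2)+\Lambda F=o(1)$. Since $\langle\mathbf v,\mathbf h\rangle=2\langle\mathbf h^*-\mathbf h,\mathbf h\rangle_\Lambda$, it follows that

$$1-\tau=|1-\zeta|+o(1),\qquad\langle\mathbf v,\mathbf h\rangle=2\zeta(1-\zeta)+o(1). \tag{15}$$

In particular, $\zeta\ge\tau-o(1)$.

### F.4 Reaching the Line

Let $U:=\max_{\mathbf u\in\mathcal U}|\mathbf u|$. For large $\eta$ we have $(U+\delta)\alpha<\rho_0$, so all times with $s\le\delta\alpha$ are regular. Every length found in this section is at most a constant times $\alpha/\sqrt\eta$. For large $\eta$ it is below $\delta\alpha$, so Lemma 3 applies throughout.

Initially $\sqrt F\le K_1\alpha^2$, by the homogeneity of each $h_l$. Lemma 3 gives $\|\nabla F\|\ge2\sigma\sqrt\eta\,\alpha\sqrt F$. By (14), as long as $\sqrt F>\varepsilon$,

$$-\frac{d\sqrt F}{ds}\ge\frac{\sigma\sqrt\eta\,\alpha}3 .$$

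So $\sqrt F\le\varepsilon$ at a finite time $t_1$ with $s(t_1)\le K_2\alpha/\sqrt\eta$.

Each entry of $\theta$ has moved by at most $\sqrt\eta\,s(t_1)\le K_2\alpha$. Hence $|\zeta(t_1)|\le K_3\alpha^{m+2}$. By (15),

$$|\tau(t_1)|<\tau_0:=(K_3+1)\alpha^{m+2},$$

and $\tau_0<\frac12$ for large $\eta$. Next, (9), (13) and Lemma 3 give

$$\frac{d\tau}{ds}\ge\frac{\sigma\sqrt\eta\,\alpha^{m+1}}{2|\mathbf h^*|}.$$

The speed is bounded below while $\tau\le\tau_0$. Therefore $\tau=\tau_0$ at a finite time $t_2$ with $s(t_2)\le K_4\alpha/\sqrt\eta$, and still $\sqrt F\le\varepsilon$.

### F.5 Traveling Along the Line

Define

$$R:=s+U\alpha/\sqrt\eta,\qquad\rho:=R+U\alpha .$$

Then $\|(\mathbf 0,\mathbf b,\mathbf c)\|\le R$ and $\|\theta\|\le\rho$. For large $\eta$ we have $R(t_2)\le K_5\alpha/\sqrt\eta<\alpha$ and $\rho(t_2)<\rho_0$. Let $T\le\infty$ be the first time at which $\rho=\rho_0$.

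Throughout $[t_2,T)$, the inequality $\sqrt F\le\varepsilon$ and the hypotheses of Lemma 4 hold. Indeed, at any time in this interval with $\sqrt F\le\varepsilon$, we have $\zeta\ge\tau_0-o(1)>\alpha^{m+2}/2>|\boldsymbol\xi|$. So all nearby times are regular, and (14) keeps $\sqrt F\le\varepsilon$.

*While $\tau\le\frac12$.* By (15), $\zeta$ has not crossed one since $t_1$. So $\zeta=\tau+o(1)$ and $\langle\mathbf v,\mathbf h\rangle=2\tau(1-\tau)(1+o(1))$. Euler's identity in $(\mathbf b,\mathbf c)$ alone gives $2\langle\mathbf v,\mathbf h\rangle\le R\,G(\theta,\mathbf v)$. Combining this with (9) and (11),

$$\frac{d\log\tau}{ds}\ge(1-o(1))\max\Big\{\frac2R,\ \frac{m+2}{\rho(1+K_0\rho)}\Big\}.$$

Suppose $R>\alpha$. Integrate the first bound from $t_2$ until $R=\alpha$, where $\rho=(1+U)\alpha$, and the second bound afterwards. Using $dR=d\rho=ds$ and $K_0\rho\le1$,

$$\log\frac\tau{\tau_0}\ge(1-o(1))\Big[\log\frac\eta{K_5^2}+(m+2)\log\frac\rho{2(1+U)\alpha}\Big].$$

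The bracket is bounded independently of $\Lambda$, and $\tau_0\ge\alpha^{m+2}$. The powers of $\alpha$ cancel, leaving $\tau\ge\eta\rho^{m+2}/K_6$ for large $\Lambda$. Since $\tau\le\frac12$,

$$\rho\le K_7\,\eta^{-1/(m+2)} .$$

If instead $R\le\alpha$, the same bound follows from $\alpha\le\eta^{-1/(m+2)}$.

*While $\tau\ge\frac12$.* Now $\zeta\ge\frac14$. By (9), (10) and (13),

$$\frac{d\tau}{ds}\ge\frac1{8K_0|\mathbf h^*|\rho}.$$

Since $\tau\le1$, the quantity $\log\rho$ gains at most $4K_0|\mathbf h^*|$ in this phase.

*Conclusion.* On all of $[t_2,T)$ we have $\rho\le\bar\rho:=K_8\eta^{-1/(m+2)}$. For large $\eta$ this is below $\rho_0$, so $T=\infty$. The trajectory has finite length, and therefore converges to some $\hat\theta$. All times are regular, so (13) gives $-\dot\ell\ge\mu^2\ell/|\mathbf h^*|^2$. Thus $\ell(\hat\theta)=0$, which means $\mathbf h(\hat\theta)=\mathbf h^*$.

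Finally, $\|\hat\theta\|\le\bar\rho\le1$. For every $l\ge m+1$,

$$|h_l(\hat\theta)|\le\bar\rho^{\,l}\sum\nolimits_j|\hat b_j\hat c_j|\le\eta\,\bar\rho^{\,m+3}=K_8^{m+3}\,\eta^{-1/(\kappa+1)} .\qquad∎$$

## Appendix G. Auxiliary Theorems and Lemmas

The flow (2) is the gradient flow of a non-negative polynomial, for the norm $\|\cdot\|$ of Section F.1 when $\eta>0$, and for the Euclidean norm on $\mathbf a$ when $\eta=0$. Its length up to time $t$ is at most $\sqrt{t\,\ell(\theta(0))}$, so it exists for all $t\ge0$.

**Theorem 4** (Łojasiewicz; see [10, 1]). *Let $f$ be real analytic on a Euclidean space. Every point $\hat\theta$ has a neighborhood on which $\|\nabla f\|\ge c\,|f-f(\hat\theta)|^\beta$, for some $c>0$ and $\beta\in(0,1)$. Every bounded gradient flow trajectory of $f$ converges to a critical point.*

The next lemma is a form of the stability argument in [1].

**Lemma 5.** *If $\mathcal O$ is open, then $\mathcal B(\mathcal O)$ is open.*

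*Proof.* Suppose the trajectory from $\theta_0$ converges to $\hat\theta\in\mathcal O$ with $\ell(\hat\theta)=0$. Take a closed ball of radius $2r$ around $\hat\theta$, contained in $\mathcal O$, on which the inequality of Theorem 4 holds. Inside this ball, non-stationary trajectories satisfy

$$-\tfrac d{dt}\ell^{1-\beta}\ge(1-\beta)c\,\|\dot\theta\| .$$

Let $\mathcal N$ be the open set of points at distance less than $r$ from $\hat\theta$ where $\ell^{1-\beta}<(1-\beta)cr$. A trajectory starting in $\mathcal N$ has length less than $r$, so it stays in the ball and converges to a critical point there. By the inequality of Theorem 4, that point has zero loss.

The trajectory from $\theta_0$ enters $\mathcal N$ at a finite time. By continuous dependence, so do the trajectories from all nearby initializations. ∎
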